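# THE COST OF LIMITING THE NUMBER OF GAMBLES IN AN ASSET SALE PROBLEM

Claude

*Autonomous unpublished manuscript*

Henderson and Hobson showed that a risk-averse agent with an indivisible asset to sell may gain from fair gambles unrelated to its price. Their optimal strategy uses a continuum of bets. We ask how much is lost if only $n$ bets are allowed.

In their model relative risk aversion is a constant $R$, and the price is an exponential Brownian motion with drift parameter $\gamma$. We solve the $n$-gamble problem explicitly whenever $\gamma<\min(R,1)$ and gambling is useful. Unless an immediate sale is optimal, no finite $n$ suffices, and the loss is asymptotic to $C/n^2$ with an explicit $C>0$.

There is a matching model-free bound. Suppose the utility $U$ has decreasing absolute risk aversion and $U'(\infty)=0$, the initial cash $x$ is positive, and $J=\int_x^\infty|U''|^{1/2}$ is finite. Then the loss is at most $(1/24+o(1))J^2/n^2$, uniformly over continuous nonnegative price processes. Over this class of problems the constant $1/24$ is best possible, since the Henderson–Hobson model approaches it as $R\downarrow1$.

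## 1. Introduction

This article is about how far the solution of a mixed stopping and control problem can be simplified before it loses its value. The problem is due to Henderson and Hobson [6]. An agent chooses when to sell an indivisible asset, and until then she may stake her cash on fair gambles which provide no hedge. Although her utility is concave, for some parameters she should gamble. The optimal cash process rises with the running maximum of the price. The rise is paid for by the risk of one downward jump, at which the asset is sold.

Such a strategy consists of infinitely many infinitesimal bets, and we study the agent who may place at most $n$. The answer has three parts.

First, in the model of [6] the constrained problem has an explicit solution throughout the nondegenerate gambling range. Outside the region of immediate sale, the best strategy with $n$ gambles loses $(C+o(1))/n^2$ with $C>0$.

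Second, a loss of order $n^{-2}$ can be guaranteed for an arbitrary continuous price process. This requires decreasing absolute risk aversion, positive initial cash and an integrability condition, but no Markov or semimartingale assumption.

Third, the two bounds meet even in their constants. As relative risk aversion decreases to one, with a suitable drift, the model of [6] is asymptotically the worst case.

Utility maximization with discretionary stopping was studied by Karatzas and Wang [8], and the economics of the gambling effect is developed in Henderson and Hobson [7]. The closest later work is by Fabre, Royer and Touzi [4]. For a general utility and a scalar diffusion they obtain the value function as the limit of alternating concave envelopes in price and cash, a construction related to the bi-martingales of Aumann and Hart [1]. Proposition 3.7(iii) of the arXiv version of [4] asserts that, in the nondegenerate gambling range of [6], the limit is reached after two envelopes. This would mean that one gamble is enough. Our lower bound shows that the assertion is incorrect (see Section 6.1), although their general characterization is unaffected. We know of no earlier rate of convergence for this problem.

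Two sets of ideas from other fields should be credited. Braverman, Garg, Pankratov and Weinstein [3] found an inverse-square law in another problem of alternating envelopes, the information cost of the AND function with a limited number of rounds. Our upper bounds use standard devices from quantization: mean-preserving rounding (Pagès and Wilbertz [9]), and companding with a random offset (Bennett [2], Gray and Neuhoff [5]). The difficulty here is to implement the rounding by fair bets, in real time and without risking insolvency.

Section 2 formulates the problem and states the results. Section 3 solves the $n$-gamble problem in the model of [6]. Section 4 treats general price processes, Section 5 finds the best constant, and Section 6 contains further remarks.

## 2. Utility maximization with a limited number of gambles

### 2.1. Preliminaries

By the *exponential Brownian model* we mean the model of [6], in which

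$$dY_t=Y_t\bigl(\sigma\,dW_t+\tfrac12\gamma\sigma^2dt\bigr),\quad Y_0=y>0,\qquad U(u)=U_R(u)=\frac{u^{1-R}-1}{1-R}.$$

Here $R>0$ and $U_1=\ln$. The initial cash satisfies $x>-y$.

For $R\ne1$, let $\gamma_-$ be the unique root in $(0,R\wedge1)$ of
$$(R-\gamma)^R(R+1-\gamma)=(2R-\gamma)^R(1-\gamma).$$
For $R=1$ the defining equation is $(1-\gamma)(2-\gamma)\ln\frac{2-\gamma}{1-\gamma}=1$. Gambling is useless for $\gamma\le\gamma_-$. We consider the range

$$\gamma_-<\gamma<R\wedge1,\tag{1}$$

and write
$$\alpha=1-\gamma,\qquad\kappa=R-\gamma,\qquad\lambda=\Bigl(\frac{\alpha}{\kappa+1}\Bigr)^{1/R}<1.$$

We use the following result ([6], Lemma 8, Propositions 9 and 13, and Section 6.1). Under (1), the value $V^g(x,y)$ with unlimited gambling equals $U(x+y)$ for $x\le\xi_*y$, equals $U(x)+\Theta_*y^\alpha x^{-\kappa}$ for $x\ge\eta_*y$, and interpolates linearly in $x$ in between. The constants are

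$$\eta_*=\frac{\kappa(1-R)}{R(\kappa+1-\kappa/\lambda)},\qquad\xi_*=\frac{\kappa+1}{\kappa}\eta_*-\frac1R,\qquad\Theta_*=\frac{R\eta_*^\alpha}{\kappa(\kappa+1)},\tag{2}$$

interpreted as limits when $R=1$.

### 2.2. Problem definition

A *price process* is a continuous nonnegative process $Y$, adapted to a filtration $(\mathcal G_t)$ with $\mathcal G_0$ trivial. Put $Y^*=\sup_tY_t$. A *strategy* is a stopping time $\tau$ and a càdlàg adapted process $X$, stopped at $\tau$. They may be defined on any extension with filtration $\mathcal F_t\supseteq\mathcal G_t$, subject to the following conditions:

(a) $\mathcal F_t$ and $\mathcal G_\infty$ are conditionally independent given $\mathcal G_t$.

(b) $X$ is an $(\mathcal F_t\vee\mathcal G_\infty)$-martingale, and $\mathbb E[X_0\mid\mathcal G_\infty]=X_{0-}=x$.

(c) $X_t+Y_t\ge0$ for $t\le\tau$.

Thus the agent cannot foresee prices, her gambles are fair whatever the price does, and she stays solvent. Her payoff is $\mathbb E[U(X_\tau+Y_\tau)]$, where on $\{\tau=\infty\}$ we take the lower limit as $t\to\infty$. The supremum of the payoffs is $V^g$.

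When $(\mathcal G_t)$ is generated by $W$, this is the definition of [6]. Indeed, (a) says that $W$ is an $(\mathcal F_t)$-Brownian motion. The martingale condition in (b) says that $XM$ is an $(\mathcal F_t)$-martingale for every bounded $(\mathcal G_t)$-martingale $M$. By martingale representation, this means that $X$ is a martingale with $[X,Y]=0$.

A strategy *uses at most $n$ gambles* if $X$ is piecewise constant with at most $n$ jumps, counting a jump at time zero. The times and laws of the jumps are otherwise unrestricted. Let $V_n$ be the supremum of the payoffs of these strategies.

### 2.3. Main results

We begin with the lower bound on the loss.

**THEOREM 1.** *Consider the exponential Brownian model under* (1). *If $x\le\xi_*y$, then $V_n=V^g$ for all $n$. If $x>\xi_*y$, then $V_n<V^g$ for all $n$, and*
$$\lim_{n\to\infty}n^2\{V^g(x,y)-V_n(x,y)\}=C(x,y)>0.$$
*For $x\ge\eta_*y$,*

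$$C(x,y)=\frac{9\alpha R}{8}\left(\frac{R(\eta_*-\xi_*)}{\kappa}\right)^3(\eta_*y)^\alpha x^{-\kappa}.\tag{3}$$

*For $\xi_*y<x<\eta_*y$,*
$$C(x,y)=\frac{x/y-\xi_*}{\eta_*-\xi_*}\,C(\eta_*y,y).$$

Proposition 7 gives $V_n$ and an optimal strategy for every $n$.

**DEFINITION 2.** A *DARA utility* is a function $U\in C^2(0,\infty)$ with $U'>0$, $U''<0$ and $U'(\infty)=0$, such that $-U''/U'$ is nonincreasing. For $x>0$ and $0\le q\le1$, put
$$J_q(x)=\int_x^\infty\bigl(v^{-q}|U''(v)|\bigr)^{1/2}dv.$$

**THEOREM 3.** *Let $U$ be a DARA utility, $x>0$ and $0\le q\le1$. For every price process and every $n\ge0$,*
$$V^g\le V_n+\frac{J_q(x)^2}{2(n+1)^2}\,\mathbb E[(x+Y^*)^q],$$
*where the expectation is read as $1$ if $q=0$.*

For $U=U_R$ and $q>1-R$, the error term is

$$\frac{2R\,x^{1-R}}{(R+q-1)^2(n+1)^2}\,\mathbb E[(1+Y^*/x)^q].\tag{4}$$

If $R>1$ we may take $q=0$, and the bound does not involve the price process at all. In the exponential Brownian model the moment is finite for $q<1-\gamma$, so (4) applies throughout the range (1). By Theorem 1, the exponent $2$ cannot be improved for any $R$.

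**THEOREM 4.** *Let $U$ be a DARA utility, $x>0$ and $J_0(x)<\infty$. Then*
$$\limsup_{n\to\infty}\;n^2\sup_Y\,(V^g-V_n)\le\frac{J_0(x)^2}{24},$$
*where the supremum is over all price processes. This statement is false if $1/24$ is replaced by any smaller absolute constant, even within the family of exponential Brownian models.*

## 3. Calculation of the solution with $n$ gambles

In this section we work in the exponential Brownian model under (1). We construct a sequence of thresholds, verify the resulting value functions, and then study their limit. The identities
$$U(yw)=U(y)+y^{1-R}U(w),\qquad s^{1-R}=1+(1-R)U(s)$$
allow all values of $R$ to be treated together.

### 3.1. Definition of the candidate strategies

Put
$$\phi(s)=\alpha U(s)+1-s,\qquad\psi(s)=1-s+\phi(s)/\kappa.$$
Both functions are strictly concave and vanish at $1$. The function $\psi$ attains its maximum $r_*=\psi(\lambda)$ at $\lambda$.

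For $R\neq1$ we have $\phi(\lambda)=((2R-\gamma)\lambda-\kappa)/(1-R)$, and for $R=1$ we have $\phi(\lambda)=\frac1{2-\gamma}-(1-\gamma)\ln\frac{2-\gamma}{1-\gamma}$. As a function of $\gamma\in(0,R\wedge1)$, this vanishes only at $\gamma_-$ and has a positive limit at $R\wedge1$. Hence $\phi(\lambda)>0$ under (1).

Since $\phi(0+)<0$, there is a unique zero $s_0$ of $\phi$ in $(0,\lambda)$, and $\phi>0$ on $(s_0,1)$. Set $r_0=1-s_0=\psi(s_0)$. For $r_0\le r\le r_*$, the equation $\psi(s)=r$ has roots $s_-(r)\in[s_0,\lambda]$ and $s_+(r)\in[\lambda,1)$.

Let $\ell_r$ be the tangent to $w\mapsto U(1+w)$ at $w=1/r-1$. For $w>0$,

$$\ell_r(w)=U(w)+w^{-\kappa}H(r,rw),\qquad H(r,s)=r^{-\alpha}s^\kappa\{r+s-1-U(s)\}.\tag{5}$$

Differentiation gives

$$H_s=\kappa r^{-\alpha}s^{\kappa-1}\{r-\psi(s)\},\qquad H_r=r^{-\alpha-1}s^\kappa\{\gamma r+\alpha(U(s)+1-s)\}.\tag{6}$$

On the curve $r=\psi(s)$ we have

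$$H=\Bigl(\frac sr\Bigr)^\alpha\frac{1-s^R}{\kappa},\qquad H_r=\frac R\kappa\,r^{-\alpha-1}s^\kappa\phi(s).\tag{7}$$

Thus $H(r,\cdot)$ increases up to $s_-(r)$, decreases from there to $s_+(r)$, and then increases again. Write
$$\overline H(r)=H(r,s_-(r)),\qquad\underline H(r)=H(r,s_+(r)).$$
By (7), both functions are strictly increasing on $[r_0,r_*]$. They are continuous, they agree at $r_*$, and $\underline H<\overline H$ elsewhere. Consequently the recursion

$$\underline H(r_n)=\overline H(r_{n-1}),\qquad n\ge1,\tag{8}$$

defines a sequence which increases strictly to $r_*$.

**DEFINITION 5.** For $n\ge0$, let
$$\xi_n=\frac1{r_n}-1,\qquad\eta_n=\frac{s_-(r_n)}{r_n},\qquad\zeta_n=\frac{s_+(r_n)}{r_n},\qquad\Theta_n=\overline H(r_n).$$
With $m$ gambles remaining, the *candidate strategy* acts as follows.

- If $X\le\xi_mY$, sell.
- If $X>\eta_mY$, wait.
- Otherwise, take the fair gamble with outcomes $\xi_mY$ and $\zeta_mY$. Sell after a loss, and continue with $m-1$ gambles after a win.

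We have $\xi_0=\eta_0$, so the last case does not arise for $m=0$. For $n\ge1$ we have $s_-(r_n)>1-r_0>1-r_n$, so $\xi_n<\eta_n<\zeta_n$.

For $R\ne1$, the formula for $\phi(\lambda)$ gives $\kappa r_*=R((\kappa+1)\lambda-\kappa)/(1-R)$. Comparing with (2), and using continuity at $R=1$, we find
$$\xi_*=1/r_*-1,\qquad\eta_*=\lambda/r_*,\qquad\Theta_*=H(r_*,\lambda).$$
These are the limits of $\xi_n$, $\eta_n$ and $\Theta_n$. In particular,

$$\eta_*-\xi_*=\frac{\phi(\lambda)}{\kappa r_*}=\frac{\phi(\lambda)}{\phi(\lambda)+\kappa(1-\lambda)}.\tag{9}$$

### 3.2. The value function

Let $k_n(w)=U(w)+\Theta_nw^{-\kappa}$. Define $v_n$ for $n\ge0$, and $\hat v_n$ for $n\ge1$, by

$$v_n(w)=\begin{cases}U(1+w),&-1<w\le\xi_n,\\ \ell_{r_n}(w),&\xi_n\le w\le\eta_n,\\ k_n(w),&\eta_n\le w,\end{cases}\qquad\hat v_n(w)=\begin{cases}U(1+w),&-1<w\le\xi_n,\\ \ell_{r_n}(w),&\xi_n\le w\le\zeta_n,\\ k_{n-1}(w),&\zeta_n\le w.\end{cases}$$

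By (5), (6) and (8), the line $\ell_{r_n}$ touches $k_n$ from below at $\eta_n$, and touches $k_{n-1}$ from above at $\zeta_n$. Both functions are therefore $C^1$ and piecewise $C^2$. Put
$$\bar V_n(x,y)=U(y)+y^{1-R}v_n(x/y),\qquad\mathcal L=y^2\partial_{yy}+\gamma y\partial_y.$$

**LEMMA 6.** (i) *$\eta_n<\eta_*$ for all $n$, and $\hat v_n$ is concave for $n\geq1$.*

(ii) *$U(1+\cdot)\le v_0$, and $v_{n-1}\le\hat v_n\le v_n$ for $n\geq1$.*

(iii) *$\mathcal L\bar V_n\le0$ on each of the three pieces.*

PROOF. (i) We have
$$k_n''(w)=w^{-\kappa-2}\{\kappa(\kappa+1)\Theta_n-Rw^\alpha\}.$$
So $k_n$ is concave to the right of $\iota_n=(\kappa(\kappa+1)\Theta_n/R)^{1/\alpha}$. Since $1-\lambda^R=R/(\kappa+1)$, the first formula in (7) gives $\eta_n<\iota_n<\zeta_{n+1}$. Also $\iota_n<\eta_*$, because $\Theta_n<\Theta_*$. Both claims follow.

(ii) For $w>0$ and $r=1/(1+w)$, equation (5) gives
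$$w^\kappa\{U(1+w)-U(w)\}=H(r,1-r).$$
By (6), the derivative of the right-hand side is $r^{-\alpha-1}(1-r)^{\kappa-1}\phi(1-r)$, which is positive for $r<r_0$. Hence $U(1+w)\le k_0(w)$ for $w\ge\eta_0$.

Next, $\hat v_n\le v_n$, because $H(r_n,r_nw)\le\Theta_n$ on $[\eta_n,\zeta_n]$ and $\Theta_{n-1}<\Theta_n$.

To compare $v_{n-1}$ with $\hat v_n$, note that $\xi_n<\xi_{n-1}\le\eta_{n-1}<\zeta_n$. The two functions agree outside $(\xi_n,\zeta_n)$, which leaves three intervals.

- On $[\xi_n,\xi_{n-1}]$, the tangent $\ell_{r_n}$ lies above $U(1+\cdot)$.
- On $[\xi_{n-1},\eta_{n-1}]$, it lies above $\ell_{r_{n-1}}$, since it starts higher and has the larger slope.
- On $[\eta_{n-1},\zeta_n]$, the function $H(r_n,r_nw)$ is at least $\Theta_{n-1}$ at both endpoints and has no interior local minimum. Hence $\ell_{r_n}\ge k_{n-1}$ there.

(iii) For $x>\eta_ny$ we have $\bar V_n=U(x)+\Theta_ny^\alpha x^{-\kappa}$, which is annihilated by $\mathcal L$.

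Let $P(x,y)=U(y)+y^{1-R}\ell_{r_n}(x/y)$. Then $\mathcal LP$ is affine in $x$, with slope $R(\kappa+1)r_n^Ry^{-R}>0$. On the ray $x=\eta_ny$, the function $P$ touches $U(x)+\Theta_ny^\alpha x^{-\kappa}$ from below. So $\mathcal LP\le0$ on that ray, and hence for all $x\le\eta_ny$.

On the ray $x=\xi_ny$, the function $U(x+y)$ touches $P$ from below. Therefore
$$\mathcal L[U(x+y)]=y(x+y)^{-R-1}(\gamma x-\kappa y)$$
is nonpositive on that ray, and hence for all $x\le\xi_ny$. □

**PROPOSITION 7.** *Under* (1), *$V_n=\bar V_n$ for every $n\geq0$, and the candidate strategy is optimal.*

PROOF. *Lower bound.* We use induction on $n$. In the selling region the candidate earns $\bar V_n$ by definition. In the gambling region it does so because $\ell_{r_n}$ is affine and $\ell_{r_n}(\zeta_n)=v_{n-1}(\zeta_n)$. In the waiting region, $Y$ reaches $x/\eta_n$ with probability $(\eta_ny/x)^\alpha$, and otherwise tends to zero. The payoff there is $U(x)+\Theta_ny^\alpha x^{-\kappa}$, as required.

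*Upper bound.* Take any strategy with at most $n$ gambles. Let $m_t$ be $n$ minus the number of jumps of $X$ in $[0,t]$. As in [4], we move away from insolvency by setting $X^\varepsilon=X+\varepsilon$ with $\varepsilon>0$.

At a jump time, with $m=m_{t-}$, parts (i) and (ii) of Lemma 6 give
$$\bar V_{m-1}(X^\varepsilon_t,Y_t)\le\bar V_m(X^\varepsilon_{t-},Y_t)+Y_t^{-R}\,\hat v_m'(X^\varepsilon_{t-}/Y_t)\,\Delta X_t.$$
The coefficient of $\Delta X_t$, taken to be zero when $m_{t-}=0$, is predictable and locally bounded. Since $X$ is piecewise constant, the sum of these terms is a stochastic integral with respect to $X$.

Between jumps we apply Itô's formula and Lemma 6(iii). For $t\le\tau$ we obtain
$$U(\varepsilon)\le U(X^\varepsilon_t+Y_t)\le\bar V_{m_t}(X^\varepsilon_t,Y_t)\le\bar V_n(x+\varepsilon,y)+M_t,$$
where $M$ is a local martingale with $\mathbb EM_0=0$. The process $M$ stopped at $\tau$ is bounded below, so it is a supermartingale. By Fatou's lemma the payoff is at most $\bar V_n(x+\varepsilon,y)$. Now let $\varepsilon\downarrow0$. □

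### 3.3. The rate of convergence

PROOF OF THEOREM 1. The case $x\le\xi_*y$ is immediate. For the other cases, put
$$e_n=r_*-r_n,\qquad\omega=\frac{R(\eta_*-\xi_*)}{\kappa},\qquad d=-\psi''(\lambda)=\frac{R(\kappa+1)}{\kappa\lambda}.$$
As $r\uparrow r_*$, equations (7) and (9) give
$$\overline H'(r)\to c_1=\kappa\omega\,r_*^{-\alpha}\lambda^\kappa.$$
By (6) and a quadratic expansion of $\psi$ at $\lambda$,
$$\overline H(r)-\underline H(r)=\kappa r^{-\alpha}\int_{s_-(r)}^{s_+(r)}s^{\kappa-1}\{\psi(s)-r\}\,ds\sim c_2(r_*-r)^{3/2},$$
where $c_2=\frac43\kappa r_*^{-\alpha}\lambda^{\kappa-1}\sqrt{2/d}$.

By (8), $\overline H(r_n)-\overline H(r_{n-1})=\overline H(r_n)-\underline H(r_n)$. Hence $c_1(e_{n-1}-e_n)\sim c_2e_n^{3/2}$. It follows that $e_{n-1}/e_n\to1$ and
$$e_n^{-1/2}-e_{n-1}^{-1/2}\to\frac{c_2}{2c_1}.$$
Therefore $n^2e_n\to4c_1^2/c_2^2=\frac98\omega^2\lambda^2d$, and
$$n^2(\Theta_*-\Theta_n)\to\tfrac98\omega^3R(\kappa+1)r_*^{-\alpha}\lambda^{\kappa+1}=\tfrac98\alpha R\,\omega^3\eta_*^\alpha.$$

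For $x\ge\eta_*y$, Lemma 6(i) and Proposition 7 give $V^g-V_n=(\Theta_*-\Theta_n)y^\alpha x^{-\kappa}$. This proves (3).

If $w=x/y\in(\xi_*,\eta_*)$, then $w\in(\xi_n,\eta_n)$ for large $n$. In that case
$$V^g-V_n=y^{1-R}\{\ell_{r_*}(w)-\ell_{r_n}(w)\}\sim y^{1-R}Rr_*^{R-1}(w-\xi_*)\,e_n.$$
Since $c_1\eta_*^{-\kappa}=Rr_*^{R-1}(\eta_*-\xi_*)$, this gives the stated value of $C$.

Finally, $V_n$ is nondecreasing in $n$, so $C>0$ implies $V_n<V^g$ for every $n$. □

## 4. General price processes

Now let $U$ be a DARA utility and let $x>0$. We first pass to discrete time. There we show that the optimal cash process never falls before the sale. We then round it to a grid in a way which preserves this property.

### 4.1. Reduction to discrete time

Let $\tilde U$ be the $C^2$ function on $\mathbb R$ which equals $U$ on $[x,\infty)$ and has constant absolute risk aversion on $(-\infty,x]$. Then $\tilde U\ge U$ on $(0,\infty)$, and $\tilde U'(-\infty)=\infty$. The function $|\tilde U''|$ is a product of two positive nonincreasing functions, so it is nonincreasing. Consequently,

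$$\tilde U(\cdot+y)-\tilde U\ \text{ is convex for every }y\ge0.\tag{10}$$

For integers $K>Y_0$ and $j\ge1$, define a *discrete problem* as follows. The dates are the multiples of $2^{-j}$ in $[0,K]$, the price is $Y\wedge K$, and the utility is $\tilde U$. The asset must be sold by the last date. The cash process must satisfy (a) and (b) at these dates and be bounded below, but (c) is dropped.

Call a discrete strategy *safe* if cash is at least $x$ before the sale and total wealth is at least $x$ at the sale.

**LEMMA 8.** *$V^g$ is at most the supremum of the values of the discrete problems. A safe discrete strategy with at most $n$ gambles has payoff at most $V_n$.*

PROOF. Given a strategy, let $\tau_K=\tau\wedge K\wedge\inf\{t:Y_t\ge K\}$. Since $\tilde U(X+Y)\ge\tilde U(0)$ up to $\tau$, Fatou's lemma bounds its payoff by $\liminf_K\mathbb E\tilde U(X_{\tau_K}+Y_{\tau_K})$.

Stop $X$ at $\tau_K$, so that it is bounded below by $-K$, and delay the sale to the first date at or after $\tau_K$. This is a discrete strategy. As $j\to\infty$, continuity of $Y$ and a second use of Fatou's lemma give the first claim.

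A safe discrete strategy, held constant between dates, is admissible in the original problem. Its payoff there is no smaller, because $\tilde U=U$ on $[x,\infty)$. □

For the rest of this section and in Section 5.1 we fix a discrete problem. We label its dates $t=0,\dots,T$ and write $Y_t\in[0,K]$ for its prices. At date $t$ the agent sees $\mathcal G_t$, gambles from $X_{t-1}$ to $X_t$, and then decides whether to sell.

### 4.2. The optimal strategy

Write $\tilde U'=\Psi(\tilde U)$. Since $\Psi'(\tilde U)=\tilde U''/\tilde U'$, the function $\Psi$ is positive, strictly decreasing and convex.

Let $\mathcal C$ be the class of differentiable concave functions $f$ on $\mathbb R$ such that
$$\tilde U\le f\le\tilde U(\cdot+K),\qquad f-\tilde U\text{ is convex},\qquad f'\ge\Psi(f).$$
The last condition says that the certainty equivalent has slope at least one, a form of decreasing risk aversion going back to Pratt [10].

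The class $\mathcal C$ contains $\tilde U(\cdot+y)$ for $0\le y\le K$. By Jensen's inequality it is closed under expectations. Every $f\in\mathcal C$ satisfies $f'\le\tilde U'$, because $f-\tilde U$ is convex and bounded above near $+\infty$.

**LEMMA 9.** *Let $g=\tilde U(\cdot+y)$ with $0\le y\le K$, let $c\in\mathcal C$, and let $f$ be the least concave majorant of $g\vee c$. Then $f\in\mathcal C$. Each component $(a,b)$ of $\{f>g\vee c\}$ is bounded. On it, $f$ is affine, tangent to $g$ at $a$ and tangent to $c$ at $b$. Moreover, $a+y\ge b$.*

PROOF. Clearly $\tilde U\le f\le\tilde U(\cdot+K)$, and $f$ is affine on each component. These bounds, together with $\tilde U'(-\infty)=\infty$, $\tilde U'(\infty)=0$ and $\tilde U'>0$, exclude unbounded components.

At a contact point, the concave function $f$ is touched from below by a differentiable function. So $f$ is differentiable there, and $f'\ge\Psi(f)$. For $u\in(a,b]$,
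$$f'(u)=f'(a)\ge\Psi(f(a))>\Psi(f(u)).$$
Since $g'=\Psi(g)$, the contact at $b$ must be with $c$. The contact at $a$ cannot also be with $c$, since $c$ is concave. Hence
$$\tilde U'(a+y)=c'(b)\le\tilde U'(b),$$
which gives $a+y\ge b$.

To prove that $f-\tilde U$ is convex, it suffices to find a convex minorant touching it at each point $u$. At a contact point, use $g-\tilde U$ or $c-\tilde U$. If $u=(1-\pi)a+\pi b$ lies in a component, use
$$v\mapsto(1-\pi)\,g(a+v-u)+\pi\,c(b+v-u)-\tilde U(v).$$
This is a minorant because $f$ is concave. It is convex by (10), since $a+y\ge b>u$. □

Define $g_t=\tilde U(\cdot+Y_t)$ and $f_T=g_T$. For $t<T$, let $c_t=\mathbb E[f_{t+1}\mid\mathcal G_t]$, computed from a regular conditional law of the random continuous function $f_{t+1}$. Let $f_t$ be the least concave majorant of $g_t\vee c_t$. By Lemma 9, all these functions lie in $\mathcal C$.

For any discrete strategy, (b) and Jensen's inequality give
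$$\mathbb E[f_{t+1}(X_{t+1})\mid\mathcal F_t\vee\mathcal G_\infty]\le f_{t+1}(X_t).$$
By (a), $\mathbb E[f_{t+1}(X_t)\mid\mathcal F_t]=c_t(X_t)\le f_t(X_t)$. Thus $f_t(X_t)$ is a supermartingale, and every payoff is at most $f_0(x)$.

We now define a nondecreasing $(\mathcal G_t)$-adapted process $S$, starting from $S_{-1}=x$. At date $t$ there are three cases.

- If $f_t(S_{t-1})=g_t(S_{t-1})$, set $T^*=t$ and end the construction.
- If $f_t(S_{t-1})=c_t(S_{t-1})>g_t(S_{t-1})$, set $S_t=S_{t-1}$.
- Otherwise $S_{t-1}$ lies in a component $(a_t,b_t)$. Call $t$ a *gambling date* and set $S_t=b_t$.

The process $S$ is bounded, since $b_t-a_t\le K$.

Let $L_t$ be the tangent line to $f_t$ at $S_{t-1}$. For $t<T^*$ it is also tangent to $c_t$ at $S_t$, so $L_t=\mathbb E[L_{t+1}\mid\mathcal G_t]$. The supermartingale calculation then holds with equality for $L_t$. Hence

$$\mathbb E[L_\tau(X_\tau)]=f_0(x)\quad\text{for every bounded discrete strategy with }\tau\le T^*.\tag{11}$$

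Consider the strategy which gambles to $\{a_t,b_t\}$ at each gambling date, and sells at the first loss or at $T^*$. It satisfies $L_\tau(X_\tau)=g_\tau(X_\tau)$, so it is optimal by (11). It is safe by Lemma 9.

### 4.3. Rounding to a grid

**PROPOSITION 10.** *Suppose $0\le q\le1$ and $J_q(x)<\infty$. There is a safe discrete strategy with at most $n$ gambles whose payoff is at least*
$$f_0(x)-\frac{J_q(x)^2}{2(n+1)^2}\,\mathbb E[(x+Y^*)^q].$$
*The same holds conditionally on $\mathcal G_t$, with $f_t(u)$ in place of $f_0(x)$ and $u$ in place of $x$, for an agent who starts at date $t$ with cash $u\ge x$.*

PROOF. We give the proof from date $0$, the conditional version being identical. Put $\chi(v)=(v^{-q}|U''(v)|)^{1/2}$. Choose
$$x=x_0<x_1<\dots<x_n<x_{n+1}=\infty$$
so that $\chi$ has integral $J_q(x)/(n+1)$ over each cell.

*The strategy.* Let $B$ be a Brownian motion started at $x$ and independent of $\mathcal G_\infty$. Realize the optimal strategy $(\tau,X)$ as $X_t=B_{\rho_t}$, by running $B$ until it leaves $(a_t,b_t)$ at each gambling date $t\le\tau$. By induction, for $t<\tau$ the time $\rho_t$ is the first hitting time of $S_t$ by $B$.

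Let $\rho^*$ be the first hitting time of $x_n$, and let $Z=(-\infty,x_0]\cup\{x_1,\dots,x_n\}$. Define
$$\hat\rho_t=\inf\{s\ge\rho_t:B_{s\wedge\rho^*}\in Z\},\qquad\hat X_t=B_{\hat\rho_t\wedge\rho^*}.$$
At date $t$, let the agent observe $\mathcal G_t$ and the path of $B$ up to $\hat\rho_t$. Then (a) holds and $\tau$ remains a stopping time. Condition (b) follows by optional stopping given $\mathcal G_\infty$, since $B$ stays in $[x-K,x_n]$ until $\hat\rho_\tau\wedge\rho^*$.

The strategy $(\tau,\hat X)$ is safe. Indeed $\hat X_t\ge x$ for $t<\tau$, and at the sale either $\hat X_\tau\ge x$ or $\hat X_\tau=X_\tau$.

*The number of gambles.* Suppose $t<\tau$ and $\hat X_{t-1}=x_i$. If $S_t\ge x_i$, then $\hat X_t\ge x_i$. If $S_t<x_i$, then $B$ has already hit $S_t$ by time $\hat\rho_{t-1}$. In that case $\rho_t\le\hat\rho_{t-1}$, so $\hat\rho_t=\hat\rho_{t-1}$ and $\hat X_t=x_i$.

Thus every jump before the sale date moves $\hat X$ up the grid, and there are no jumps after $x_n$ is reached. There are at most $n$ jumps in all, including any jump at $\tau$.

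*The loss.* Condition on $\mathcal G_\infty$ and on $B$ up to $\rho_\tau$, and write $u=X_\tau$. There is no loss if $\rho_\tau<\rho^*$ and $u\le x_0$, or if $\rho_\tau\ge\rho^*$ and $u\le x_n$.

In the remaining cases $u\in[x_i,x_{i+1})$ for some $i\le n$. We claim that the conditional loss is at most

$$\int_{x_i}^{x_{i+1}}(u\wedge v-x_i)\,|U''(v)|\,dv.\tag{12}$$

If $\rho_\tau<\rho^*$, then $\hat X_\tau$ is the exit point of $B$ from the cell. The conditional loss equals
$$\int_{x_i}^{x_{i+1}}\frac{(u\wedge v-x_i)(x_{i+1}-u\vee v)}{x_{i+1}-x_i}\,|U''(v+Y_\tau)|\,dv,$$
which is at most (12). If $\rho_\tau\ge\rho^*$ and $u>x_n$, the loss is at most $U(u)-U(x_n)$. This equals (12) with $i=n$, because $U'(\infty)=0$.

Now $u\wedge v-x_i\le(v-x_i)(u/v)^q$, and $\chi$ is nonincreasing. So (12) is at most
$$u^q\int_{x_i}^{x_{i+1}}(v-x_i)\chi(v)^2dv\le\frac{u^q}2\Bigl(\int_{x_i}^{x_{i+1}}\chi(v)\,dv\Bigr)^2=\frac{u^qJ_q(x)^2}{2(n+1)^2}.$$

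Finally, $X_\tau^+\le X_\tau+Y^*$ and $\mathbb E[X_\tau\mid\mathcal G_\infty]=x$. Jensen's inequality gives $\mathbb E[(X_\tau^+)^q]\le\mathbb E[(x+Y^*)^q]$. □

Theorem 3 follows from Lemma 8 and Proposition 10.

## 5. The best constant

To reach $1/24$ we round $S$ to the nearest point of a randomly shifted grid. Each upward step must be financed by a possible loss. A loss which ends at $a_t$ costs nothing in (11), because $L_t(a_t)=g_t(a_t)$.

The obstacle is that the rounded cash may lie below $a_t$, in which case no such fair gamble exists. We therefore keep a separate account for the dates at which $a_t$ is close to $S_{t-1}$.

### 5.1. The upper bound in Theorem 4

Write $J(u)=J_0(u)$ and $J=J(x)$. Fix $\varepsilon\in(0,1)$. Choose $z>x$, then $\delta\in(0,1)$, then an integer $M$, so that

$$J(z)^2\le\varepsilon^3J^2,\qquad\delta\,|\tilde U''(x-1)|\le\varepsilon\,|U''(z+1)|,\qquad\Bigl(\frac2{2+\delta}\Bigr)^M\le\varepsilon^3.\tag{13}$$

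For a large integer $N$, put
$$h=J/N,\qquad k=\lceil\varepsilon N\rceil,\qquad\beta=\tfrac12h\,|U''(z+1)|^{-1/2}.$$
None of these choices depends on the discrete problem.

*The grid.* Let $\Phi(u)=\int_x^u|U''|^{1/2}$. Take $N$ so large that $\Phi(z)+h<\Phi(z+1)$ and $2\beta\le1$. Let $\theta$ be uniform on $(0,h)$, independent of $\mathcal G_\infty$, and known from the outset.

For $x\le u\le z$, define $Q(u)$ by letting $\Phi(Q(u))$ be the point of $\{0,\theta,\theta+h,\dots\}$ nearest to $\Phi(u)$, with ties broken upward. For $u>z$, set $Q(u)=u\vee Q(z)$. Then $Q$ is nondecreasing, $Q(x)=x$, and $|Q(u)-u|\le\beta$. It takes at most $N+1$ values on $[x,z]$.

Let
$$\Lambda(u,e)=\tilde U(u)+e\,\tilde U'(u)-\tilde U(u+e)\ge0.$$
By (10), this is nonincreasing in $u$. We claim that, for all large $N$,

$$\mathbb E_\theta\,\Lambda\bigl(u,\,Q(u)-u-d\bigr)\le\Bigl(\frac1{24}+2\varepsilon\Bigr)h^2\qquad\text{for }u\ge x,\ 0\le d\le\delta\beta.\tag{14}$$

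To see this, put $u'=u\wedge z$. Then
$$\Lambda(u,Q(u)-u-d)\le\tfrac12|\tilde U''(u'-2\beta)|\,\{(Q(u)-u)^2+3\delta\beta^2\},$$
and
$$(Q(u)-u)^2\le\frac{\operatorname{dist}(\Phi(u'),\theta+h\mathbb Z)^2}{|U''(u'+\beta)|}.$$
The squared distance has mean $h^2/12$. The ratio $\tilde U''(u'-2\beta)/U''(u'+\beta)$ tends to one uniformly on $[x,z]$. By (13), the term involving $\delta$ is at most $\varepsilon h^2$. This proves (14).

*The strategy.* Call a gambling date *long* if $S_{t-1}-a_t>2\beta$, and *short* otherwise. We decompose
$$S_t=F_t+P_t+D_t,\qquad F_{-1}=x,\quad P_{-1}=D_{-1}=0.$$
The increment of $S$ is added to $F$ at long dates and to $D$ at short dates. If this makes $D\ge\delta\beta$, the whole of $D$ is transferred at once to $P$, and the date is called a *correction*. Thus $0\le D_t<\delta\beta$. The processes $F$, $P$ and $D$ do not depend on $\theta$.

Set
$$\hat S_t=Q(F_t)+P_t,\qquad e_t=\hat S_t-S_t=Q(F_t)-F_t-D_t.$$
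Then $\hat S$ is nondecreasing, $\hat S_{-1}=x$ and $|e_t|\le2\beta$.

Let $\nu$ be the first date $t$ at which $t=T^*$, or $F_{t-1}>z$, or $M$ corrections have occurred before $t$. At each date $t<\nu$ with $\hat S_t>\hat S_{t-1}$, the agent takes a fair two-point gamble from $\hat S_{t-1}$, and sells if she loses. The winning outcome is $\hat S_t$. The losing outcome is $a_t$ at a long date, and $a_t+e_{t-1}$ at a correction. In both cases the losing outcome lies below $\hat S_{t-1}$, so the gamble exists.

If she reaches $\nu$ and $\nu=T^*$, she sells. If she reaches $\nu$ and $\nu<T^*$, she switches to the strategy of Proposition 10, with $q=0$, cash $\hat S_{\nu-1}$ and $k$ gambles.

This strategy is safe. By Lemma 9, her total wealth after a loss before $\nu$ is at least $b_t$ at a long date, and at least $b_t+e_{t-1}\ge\hat S_{t-1}\ge x$ at a correction. She gambles at no more than $N+1$ long dates before $\nu$, so she uses at most $N+1+M+k$ gambles.

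*The loss.* Apply (11) to this strategy, stopped at the first loss or at $\nu$, with no gamble taken at $\nu$. The shortfall from $f_0(x)$ is made up of the following contributions.

1. A loss at a long date contributes $L_t(a_t)-g_t(a_t)=0$.
2. A loss at a correction contributes $\Lambda(a_t+Y_t,e_{t-1})\le\Lambda(F_{t-1},e_{t-1})$.
3. Reaching $\nu=T^*$ contributes $\Lambda(S_{\nu-1}+Y_\nu,e_{\nu-1})\le\Lambda(F_{\nu-1},e_{\nu-1})$.
4. Reaching $\nu<T^*$ contributes $(L_\nu-f_\nu)(\hat S_{\nu-1})$. This is at most $\Lambda(F_{\nu-1},e_{\nu-1})$, because $f_\nu-\tilde U$ is convex. There is also a switching error of at most $J(\hat S_{\nu-1})^2/(2k^2)$.

At the $i$th correction, say at date $t$, the probability of winning is
$$\pi_i=\frac{S_{t-1}-a_t}{S_{t-1}-a_t+P_t-P_{t-1}}\le\frac2{2+\delta}.$$
This does not depend on $\theta$. Given $\mathcal G_\infty$ and $\theta$, the probability of a sale at the $i$th correction is at most $\pi_1\cdots\pi_{i-1}(1-\pi_i)$. The probability of reaching $\nu$ is at most the product of the $\pi_i$ over all corrections before $\nu$.

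These bounds are $\mathcal G_\infty$-measurable and sum to one. We may therefore average each $\Lambda$ term over $\theta$ using (14). Together they contribute at most $(1/24+2\varepsilon)h^2$.

When a switch occurs, either $\hat S_{\nu-1}\ge z$, or the agent has won $M$ corrections. By (13), the expected switching error is at most
$$\frac{J(z)^2+\varepsilon^3J^2}{2k^2}\le\varepsilon h^2.$$

By Lemma 8, for all large $N$ and every price process,
$$V^g-V_{N+1+M+\lceil\varepsilon N\rceil}\le\Bigl(\frac1{24}+3\varepsilon\Bigr)\frac{J^2}{N^2}.$$
Given $n$, take the largest $N$ for which the index on the left is at most $n$. Then $N\sim n/(1+\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves the bound in Theorem 4. □

### 5.2. The extremal example

Take the exponential Brownian model with $1<R<3$ and $\gamma=(3-R)/2$. Then $\alpha=(R-1)/2$ and $\kappa=3\alpha$.

As $R\downarrow1$, we have $\lambda\to0$ and $\alpha U(\lambda)=(1-\lambda^{1-R})/2\to0$. Hence $\phi(\lambda)\to1$. For fixed $R>1$, the quantity $\phi(\lambda)$ is negative at $\gamma=0$, since $2^R>R+1$. It is therefore negative throughout $(0,\gamma_-)$. So (1) holds for $R$ close to $1$, and (9) shows that $\eta_*-\xi_*\to1$.

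Choose $y=x/\eta_*$. Since $J_0(x)^2=4Rx^{1-R}/(R-1)^2$, equation (3) gives
$$\lim_{n\to\infty}\frac{n^2(V^g-V_n)}{J_0(x)^2}=\frac{R^3(\eta_*-\xi_*)^3}{24}.$$
The right-hand side tends to $1/24$ as $R\downarrow1$. This completes the proof of Theorem 4. □

## 6. Conclusions and further remarks

### 6.1. Alternating concave envelopes

The scheme of [4] starts from $\bar U^0=U(x+y)$. It takes least concave majorants alternately in the natural scale of $Y$ and in $x$, producing $\bar U^1,\bar U^2,\dots$.

Under (1), Lemma 6 shows that $V_n$ is concave in natural scale and dominates the concave envelope in $x$ of $V_{n-1}$. By induction, $\bar U^{2n+1}\le V_n$. Theorem 1 therefore shows that the scheme never terminates. At any point with $x>\xi_*y$, its error after $m$ envelopes is at least $(4C(x,y)+o(1))/m^2$.

### 6.2. The moment condition

For $R\le1$, the condition $q>1-R$ in (4) cannot be relaxed to $q=1-R$, whatever constant depending on $R$ is used in its place. To see this, take the exponential Brownian model with $x=1$ and $y=1/\eta_*$, and let $\gamma\uparrow R$. By (9), $\eta_*-\xi_*\to1$.

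If $R=1$, then $C$ grows like $\kappa^{-2}$, while the moment equals one. If $R<1$, then $C$ grows like $\kappa^{-3}$ and $y$ grows like $\kappa^{-1}$. The moment $\mathbb E[(Y^*)^{1-R}]=\alpha y^{1-R}/\kappa$ grows only like $\kappa^{R-2}$.

### 6.3. Concluding remarks

The infinitely many bets of [6] cannot be replaced by any fixed finite number. Under (1), and outside the region of immediate sale, a utility loss of at most $\varepsilon$ requires asymptotically $\sqrt{C/\varepsilon}$ gambles. Under the hypotheses of Theorem 4, asymptotically $J_0(x)/\sqrt{24\varepsilon}$ gambles suffice for every price process.

Two questions remain open. The constant $1/24$ is sharp over the class of DARA utilities, but we have not found the worst price process for a fixed utility. Also, the general bounds use both $x>0$ and decreasing absolute risk aversion, which together keep the optimal cash process monotone and positive before the sale. We have not determined the rate without these assumptions.
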